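# Sparse estimation for the drift of high-dimensional Ornstein–Uhlenbeck processes from the paths of survivors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an $s$-sparse drift matrix of a $d$-dimensional Ornstein–Uhlenbeck process from $N$ continuously observed paths, when a path is recorded only if it survives an unknown killing mechanism up to the terminal time. We assume a bounded drift matrix, subgaussian initial values, a survival probability bounded below, and small $\varepsilon^2=s\log(ed^2/s)/N$. Let the hazard be any function of time, state and an unobserved frailty with a bounded $q$-th moment. The minimax $\ell^2$-error is then of order $\varepsilon^{2/3}$ for $q>3/2$, and of order $\varepsilon^{1-1/(2q)}$ up to logarithmic factors for $1\le q\le 3/2$. For killing at an arbitrary stopping time with bounded death rate, it is $\varepsilon^{1/2}$ up to logarithmic factors. A Lasso fitted on a short terminal window attains these rates without estimating the mechanism.

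## 1. Introduction

Longitudinal data make it possible to estimate high-dimensional stochastic dynamics without ergodicity. Nakakita (2025) proved that $N$ i.i.d. paths of a $d$-dimensional Ornstein–Uhlenbeck (OU) process determine an $s$-sparse drift matrix at the minimax $\ell^2$-rate
$$\varepsilon:=\sqrt{\frac{s\log(ed^2/s)}{N}},$$
provided that $d\ll N$. Studies of ageing, lifespan and mortality are among the motivations of that work.

In such studies, a complete path exists only for an individual who lives through the whole period, and survival depends on the path. Some samples contain nothing else: retrospective cohorts and databases of funds that still exist are examples. The resulting bias does not vanish as $N$ grows. For instance, a Brownian motion killed at rate $x^2/2$ and conditioned to survive up to time $1$ has drift $-\tanh(1-t)x$. Maximum likelihood then finds a mean reversion which the population does not have.

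The usual remedy is a model for mortality. But the killing rate is an unknown function of $d$ variables, it may involve unobserved traits, and the sample contains no deaths. We ask whether the drift can be estimated without such a model, and at what cost.

Our main contribution is to determine that cost. Suppose that the drift matrix is bounded in operator norm, the initial value is subgaussian, the survival probability is bounded below, selection stops when the record ends, and $\varepsilon$ is small. The minimax rates are as follows.

| Unknown killing mechanism | Minimax $\ell^2$-rate |
|---|---|
| none | $\varepsilon$ |
| hazard depending on time, state and frailty, bounded in $L^q$, $q>3/2$ | $\varepsilon^{2/3}$ |
| the same, $1\le q\le3/2$ | $\varepsilon^{1-1/(2q)}$, up to logarithms |
| any stopping time with bounded death rate | $\varepsilon^{1/2}$, up to logarithms |

The hazard needs no smoothness or sparsity, and it causes no curse of dimensionality. A Lasso which discards all but the end of each path attains every rate in the table. The length of the retained window can be chosen from the data.

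In high dimension, the two classical models of killed diffusions are already least favourable. A bounded killing rate depending on the state alone forces the rate $\varepsilon^{2/3}$ when $ds\log(ed^2/s)\gtrsim N$. This covers the regime $d\le s\ll N\ll d^2$. Absorption by a fixed unknown set forces the rate $\varepsilon^{1/2}$, up to a logarithm, when $d\gtrsim N^{12}$.

There are two technical contributions. The first is a dimension-free bound on the selection bias, obtained by conditioning the score on the two ends of a bridge. The second is a multiscale hazard which shows that the change of exponent at $q=3/2$ is real. It uses rare frail individuals to select on the increments of a path, although the hazard sees only the current state.

### 1.1. Literature reviews

Sparse drift estimation for ergodic OU processes is studied by Gaïffas and Matulewicz (2019), Ciołek et al. (2020) and Dexheimer and Strauch (2024). For i.i.d. paths, see Comte and Genon-Catalot (2020) and Nakakita (2025). These works have no selection. Appendix C of the last one removes the condition $d\ll N$ at the price of a logarithmic loss and an effective-rank condition, and leaves the optimal rate open. Remark 1 obtains it for the Lasso.

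Diffusions with a quadratic hazard were proposed as models of ageing by Woodbury and Manton (1977); see also Yashin et al. (2007). Frailty goes back to Vaupel et al. (1979). Brown et al. (1995) describe the spurious dynamics which survival creates in financial data. Minimax theory is available for Gauss–Markov processes under outcome-dependent dropout (Aue et al., 2026) and for diffusions under censoring (Huang, 2026). In dropout and censoring designs, incomplete records remain in the sample. Here they are lost.

For static Gaussian samples, estimation under an unknown truncation requires a restriction on the truncation set (Kontonis et al., 2019). Plevrakis (2021) learns censored linear dynamics with oracle access to the censoring sets. We know of no earlier minimax rates for a drift estimated from survivors of an unspecified mechanism.

Several ideas are borrowed. Using the part of the data on which selection is weak is the principle of identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998). The Lasso tuning with $\log(ed^2/s)$ follows Bellec et al. (2018), and the choice of window follows Lepskii (1991). The lower bounds use the random-phase identity familiar from Rahimi and Recht (2007). They also hide individual effects in a random nuisance function, in the spirit of Robins and Ritov (1997).

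### 1.2. Notation

For a vector or matrix, $\|\cdot\|_p$ is the entrywise $\ell^p$-norm and $\|\cdot\|_0$ counts the nonzero entries. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For random variables, $\|\cdot\|_{L^p}$ is the moment norm and $\|\cdot\|_{\psi_2}$ is the subgaussian norm. The Kullback–Leibler divergence is $\mathrm{KL}$. Positive constants $c,C$ may change from line to line. They depend only on the number $K$ of Assumption 1 and, where it is present, on $q$.

### 1.3. Paper organization

Section 2 defines the observations and the estimator. Section 3 states the upper and lower bounds, and Section 4 lists open questions. The proofs are in Appendices A and B.

## 2. Problem setup

We take the terminal time to be $1$, which is a matter of rescaling. An individual of the population follows
$$dx(t)=A_0x(t)\,dt+dw(t),\qquad x(0)=\xi,\qquad t\in[0,1].$$
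Here $w$ is a $d$-dimensional standard Wiener process for a filtration $(\mathcal F_t)$, and $\xi$ is $\mathcal F_0$-measurable. The individual has a lifetime $\tau$, which is an $(\mathcal F_t)$-stopping time. The equation defines $x(t)$ for $t>\tau$ as well.

We observe i.i.d. paths $x_1,\dots,x_N$ from the law of the survivors,
$$Q:=\mathbb P(x\in\cdot\mid\tau>1).$$
Nothing else is observed, not even the number of deaths. We fix an integer $1\le s\le d^2$ with $\|A_0\|_0\le s$ and define $\varepsilon$ as above. Note that $N\varepsilon^2\ge s\geq 1$.

For $h\in(0,1]$, consider the empirical risk on the terminal window,
$$\mathcal L_h(A):=\frac1{Nh}\sum_{i=1}^N\left(-\int_{1-h}^1(Ax_i(t))^\top dx_i(t)+\frac12\int_{1-h}^1\|Ax_i(t)\|_2^2\,dt\right),$$
and its Lasso estimator,
$$\hat A_h\in\operatorname*{arg\,min}_{A\in\mathbb R^{d\times d}}\{\mathcal L_h(A)+\lambda_h\|A\|_1\},\qquad \lambda_h:=c_{\rm L}\sqrt{\frac{\log(ed^2/s)}{Nh}}.$$
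To select the window, let $\mathcal H:=\{2^{-j}:j\ge1,\ 2^{-j}\ge\varepsilon^2\}$ and
$$\hat h:=\max\left\{h\in\mathcal H:\ \|\hat A_h-\hat A_{h'}\|_2\le \frac{2C_{\rm L}\varepsilon}{\sqrt{h'}}\ \text{ for all }h'\in\mathcal H,\ h'\le h\right\}.$$
The constants $c_{\rm L}$ and $C_{\rm L}$ are those of Proposition 3.1. Computing $\hat A_{\hat h}$ takes at most $\log_2N$ Lasso fits.

## 3. Theoretical results

### 3.1. Assumptions

Fix $K\ge5$ and $\Lambda\in[0,K]$.

**Assumption 1.** We have $\|A_0\|_{\rm op}\le K$, $\|v^\top\xi\|_{\psi_2}\le K\|v\|_2$ for all $v\in\mathbb R^d$, and $\mathbb P(\tau>1)\ge1/K$.

We consider two classes of mechanisms. The first has a parameter $q\in[1,\infty]$.

**Assumption 2** (hazard in $L^q$)**.** There are a random element $\eta$ (the frailty), a standard exponential variable $E$ and a measurable function $\mu\ge0$ such that $(\xi,\eta)$, $w$ and $E$ are independent,
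$$\tau=\inf\left\{t:\int_0^t\mu(r,x(r),\eta)\,dr\ge E\right\},\qquad\text{and}\qquad \sup_{t\le1}\|\mu(t,x(t),\eta)\|_{L^q}\le\Lambda .$$

This covers bounded hazards. It also covers quadratic hazards with bounded intercept and trace, for every finite $q$. The second class lets the lifetime depend on the whole past.

**Assumption 3** (bounded death rate)**.** We have $\mathbb P(1-h<\tau\le1)\le\Lambda h$ for all $h\in[1/N,1]$.

Assumption 2 implies Assumption 3. The rates are expressed through
$$\psi_q:=\varepsilon+(\Lambda\varepsilon^2)^{1/3}+\Lambda^{1/2}\varepsilon^{1-1/(2q)}.$$
For $\varepsilon\le1$, we have $\psi_q\asymp\varepsilon+(\Lambda\varepsilon^2)^{1/3}$ if $q\ge3/2$, and $\psi_1\asymp\varepsilon+\sqrt{\Lambda\varepsilon}$.

### 3.2. Upper bounds for errors

Selection affects the estimator mainly through the mean of the score. We measure it by
$$\beta(h):=\frac1{\sqrt h}\left\|\mathbb E\left[\int_{1-h}^1dw(t)\,x(t)^\top\ \middle|\ \tau>1\right]\right\|_2 .$$

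**Proposition 3.1.** *There are constants $c_{\rm L},C_{\rm L},c>0$, depending only on $K$, with the following property. Suppose that Assumption 1 holds, $\varepsilon\le c$, $h\in(0,1]$ and $\beta(h)\le\varepsilon$. Then, with probability at least $1-e^{-N\varepsilon^2}$, the error $\Delta=\hat A_h-A_0$ satisfies*
$$\|\Delta\|_2\le \frac{C_{\rm L}\varepsilon}{\sqrt h},\qquad \|\Delta\|_1\le6\sqrt s\,\|\Delta\|_2,\qquad \frac1{Nh}\sum_{i=1}^N\int_{1-h}^1\|\Delta x_i(t)\|_2^2\,dt\le \frac{C_{\rm L}^2\varepsilon^2}{h}.$$

The next proposition bounds the bias, with constants free of $d$.

**Proposition 3.2.** *Suppose that Assumption 1 holds, and let $h=2^{-J}$ with an integer $J\ge1$.*

*(i) Under Assumption 2 with $q>3/2$, we have $\beta(h)\le C\Lambda h^{3/2}$.*

*(ii) Under Assumption 2 with $1<q\le3/2$, for every $p>q/(q-1)$,*
$$\beta(h)\le C\Lambda h^{3/2}+CpJ(\Lambda h)^{q(1-1/p)}.$$

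*(iii) Under Assumption 3, if $h\ge1/N$, then $\beta(h)\le Cp(\Lambda h)^{1-1/p}$ for every $p\ge2$.*

Balancing the two propositions gives the main upper bound.

**Theorem 3.3.** *Suppose that Assumption 1 holds and $\varepsilon\le c$. Let*
$$\bar\psi:=\begin{cases}\psi_q&\text{under Assumption 2 with }q>3/2,\\ \psi_q\log(1/\varepsilon)&\text{under Assumption 2 with }1\le q\le3/2,\\ \psi_1\log(1/\varepsilon)&\text{under Assumption 3.}\end{cases}$$

*(i) There is $h_*\in\mathcal H$, depending only on $K,q,\Lambda,\varepsilon$, such that $\|\hat A_{h_*}-A_0\|_2\le C\bar\psi$ with probability at least $1-(s/ed^2)^s$.*

*(ii) The estimator $\hat A_{\hat h}$, which is tuned with $s$ and $K$ only, satisfies $\|\hat A_{\hat h}-A_0\|_2\le C\bar\psi$ with probability at least $1-(s/ed^2)^s\log_2N$.*

In a stationary population, absorption by a closed set always has a bounded death rate. The set therefore needs no regularity at all.

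**Corollary 3.4.** *Suppose that Assumption 1 holds, $x$ is stationary, and $\varepsilon\le c$. Let $\tau$ be the hitting time of an arbitrary unknown closed subset of $\mathbb R^d$. Then Theorem 3.3 holds with $\bar\psi=\sqrt\varepsilon\log(1/\varepsilon)$.*

*Remark 1.* Without killing, $\beta\equiv0$. Proposition 3.1 with $h=1$ then gives the rate $\varepsilon$ for the Lasso of Nakakita (2025) whenever $\varepsilon\le c$. Neither $d\ll N$ nor a bound on the effective rank of $\mathbb E[\xi\xi^\top]$ is needed.

*Remark 2.* Some control of deaths near the terminal time is necessary. Let $d=1$, $\xi=0$ and $A_0=0$. Kill at rate $x^2/2$, and at time $1$ kill with probability $1-e^{-x(1)^2/2}$. By Girsanov's formula, the survivors have exactly the law of the unkilled process with $A_0=-1$.

### 3.3. Lower bounds for errors

We call $r$ a *lower bound* for a class of models if
$$\inf_{\hat A}\sup Q^{\otimes N}\big(\|\hat A-A_0\|_2\ge r\big)\ge1/3 .$$
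The infimum is over all estimators. The supremum is over the models of the class which satisfy Assumption 1 and $\|A_0\|_0\le s$.

**Theorem 3.5.** *Let $d\ge12$, $s\ge2$ and $\varepsilon\le1/2$. For the class given by Assumption 2 and $\xi=0$, a lower bound is $c\psi_q$ if $q>1$, and $c\psi_1/\sqrt{\log(1/\varepsilon)}$ if $q=1$. The latter is therefore also a lower bound under Assumption 3.*

For $q>3/2$ and small $\varepsilon$, the minimax rate is thus exactly $\varepsilon+(\Lambda\varepsilon^2)^{1/3}$, uniformly in $\Lambda\in[0,K]$. In particular, the rate without selection is retained if and only if $\Lambda\lesssim\varepsilon$.

The hazards in the proof of Theorem 3.5 depend on time and, for $q<3/2$, on a frailty. In high dimension both can be dispensed with in the two extreme cases, because the state can reveal the age and the identity of an individual.

**Theorem 3.6.** *Let $d\ge12$, $s\ge2$ and $\varepsilon\le1/2$.*

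*(i) If $d\varepsilon^2\ge\Lambda^2$, then $c\{\varepsilon+(\Lambda\varepsilon^2)^{1/3}\}$ is a lower bound for the class in which $\xi=0$ and the hazard is a function $\mu:\mathbb R^d\to[0,\Lambda]$ of the state alone.*

*(ii) If $d\ge CN^{12}$, then $c\psi_1/\sqrt{\log(1/\varepsilon)}$ is a lower bound for the class in which $\tau$ is the hitting time of a closed subset of $\mathbb R^d$ and Assumption 3 holds.*

## 4. Concluding remarks

Under Assumptions 1 and 3, survivors alone determine a sparse drift at a polynomial rate, with only logarithmic dependence on the dimension. The integrability of the hazard sets the exponent.

Three questions remain open. (i) For $q\le3/2$, our upper and lower bounds differ by logarithmic factors. (ii) The models in Theorem 3.6 are not stationary, so we do not know whether Corollary 3.4 is sharp. (iii) In fixed dimension, a hazard depending on the state alone may allow a faster rate than $\varepsilon^{2/3}$.

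## Appendix A. Proofs of preliminary results

Assumption 1 is in force throughout this appendix.

### A.1. Moment bounds

**Lemma A.1.** *For $p\ge2$, $B\in\mathbb R^{d\times d}$ and $0\le r\le u\le1$,*
$$\big\|\,\|Bx(u)\|_2\big\|_{L^p}\le C\sqrt p\,\|B\|_2,\qquad \left\|\int_r^u(Bx(t))^\top dw(t)\right\|_{L^p}\le Cp\sqrt{u-r}\,\|B\|_2 .$$

*Proof.* Since $x(u)=e^{uA_0}\xi+\int_0^ue^{(u-t)A_0}dw(t)$, we have $\|v^\top x(u)\|_{L^p}\le C\sqrt p\|v\|_2$. Apply this to the rows of $B$ and use Minkowski's inequality in $L^{p/2}$. This gives the first bound. The second follows from the first and from the inequality $\|M_u\|_{L^p}\le2\sqrt p\,\|\langle M\rangle_u^{1/2}\|_{L^p}$ for continuous martingales started at zero (Carlen and Krée, 1991). ∎

### A.2. The score along a bridge

In this subsection and the next, fix $B$ with $\|B\|_2=1$ and put
$$m_u:=\int_{1-h}^u(Bx(t))^\top dw(t),\qquad \mathcal G_r:=\sigma(\xi,\eta,w(t):t\le r).$$
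The variable $m_u$ has size at most of order $\sqrt h$. Its conditional mean along a long bridge is much smaller.

**Lemma A.2.** *Let $(\xi,\eta)$ be independent of $w$. For $p\ge2$ and $0\le r\le1-h<u\le1$,*
$$\big\|\mathbb E[m_u\mid\mathcal G_r,x(u)]\big\|_{L^p}\le \frac{Cph}{\sqrt{u-r}}.$$

*Proof.* Define
$$V:=\int_r^ue^{(u-t)A_0}e^{(u-t)A_0^\top}dt,\qquad \Phi(t):=V^{-1/2}e^{(u-t)A_0},\qquad \Gamma(t):=\int_r^te^{(t-t')A_0}\Phi(t')^\top dt'.$$
Since $V\succeq e^{-2K}(u-r)I$, we have $\|\Phi(t)\|_{\rm op}\le C/\sqrt{u-r}$ and $\|\Gamma(t)\|_{\rm op}\le C\sqrt{u-r}$. The vector
$$z:=\int_r^u\Phi(t)\,dw(t)=V^{-1/2}\big(x(u)-e^{(u-r)A_0}x(r)\big)$$
is standard normal and independent of $\mathcal G_r$. Conditioning on $(\mathcal G_r,x(u))$ is the same as conditioning on $(\mathcal G_r,z)$. We claim that
$$\mathbb E[m_u\mid\mathcal G_r,z]=\int_{1-h}^u\Big\{z^\top\Phi(t)Be^{(t-r)A_0}x(r)+z^\top\Phi(t)B\Gamma(t)z-\operatorname{tr}\big(\Phi(t)B\Gamma(t)\big)\Big\}dt. \tag{1}$$
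To check this, fix $v\in\mathbb R^d$ and tilt the conditional law given $\mathcal G_r$ by $\exp(v^\top z-\|v\|_2^2/2)$. Then $w$ acquires the drift $\Phi(t)^\top v$ on $[r,u]$, and $z$ has law $N(v,I)$. Both $m_u$ and the right side of (1) have tilted mean
$$\int_{1-h}^uv^\top\Phi(t)B\big(e^{(t-r)A_0}x(r)+\Gamma(t)v\big)\,dt .$$
As $v$ is arbitrary, (1) follows from the uniqueness of Laplace transforms.

By Lemma A.1 and the independence of $z$ and $x(r)$, the first term in the braces has $L^p$-norm at most $Cp/\sqrt{u-r}$. The other two terms form a centred Gaussian quadratic form. Its $L^p$-norm is at most $Cp\|\Phi(t)B\Gamma(t)\|_2\le Cp$. Integrating in $t$ proves the lemma. ∎

### A.3. Selection bias

*Proof of Proposition 3.2.* By duality and Assumption 1,
$$\beta(h)\le Kh^{-1/2}\sup_{\|B\|_2=1}\big|\mathbb E[m_1\mathbf 1\{\tau>1\}]\big|. \tag{2}$$

We begin with (iii). Since $\{\tau>1-h\}\in\mathcal F_{1-h}$, we have $\mathbb E[m_1\mathbf 1\{\tau>1-h\}]=0$. Hölder's inequality and Lemma A.1 give
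$$\big|\mathbb E[m_1\mathbf 1\{\tau>1\}]\big|=\big|\mathbb E[m_1\mathbf 1\{1-h<\tau\le1\}]\big|\le Cp\sqrt h\,(\Lambda h)^{1-1/p}.$$

For (i) and (ii), we may assume $1<q\le2$, because the classes shrink as $q$ grows. Write $\mu_u=\mu(u,x(u),\eta)$ and $Z_u=\exp(-\int_0^u\mu_r\,dr)$. Then $Z_1=Z_{1-h}-\int_{1-h}^1\mu_uZ_u\,du$. The martingale property of $m$ yields
$$\mathbb E[m_1\mathbf 1\{\tau>1\}]=\mathbb E[m_1Z_1]=-\int_{1-h}^1\mathbb E[m_u\mu_uZ_u]\,du. \tag{3}$$

Let $h_j=2^jh$ and $r_j=1-h_j$ for $0\le j\le J$, so that $r_J=0$. Decompose
$$Z_u=1+(Z_u-Z_{r_0})+\sum_{j=0}^{J-1}(Z_{r_j}-Z_{r_{j+1}}). \tag{4}$$
Take $p>q/(q-1)$ and set $\alpha=q-1-q/p\in(0,1)$. Then $1/p+1/q+\alpha/q=1$. An increment of $Z$ over an interval of length at most $v$ is bounded by $1$ and has $L^q$-norm at most $\Lambda v$. Hence its $L^{q/\alpha}$-norm is at most $(\Lambda v)^\alpha$.

We insert (4) into $\mathbb E[m_u\mu_uZ_u]$ and treat three kinds of terms.

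* For the constant $1$, note that $\mu_u$ is a function of $(\eta,x(u))$. We may therefore replace $m_u$ by $\mathbb E[m_u\mid\mathcal G_0,x(u)]$. Lemma A.2, with exponent $q/(q-1)$ and $u\geq1/2$, bounds this term by $C\Lambda h$.
* For $Z_u-Z_{r_0}$ and for $j=0$, Hölder's inequality and Lemma A.1 give the bound $Cp\sqrt h\,\Lambda(\Lambda h)^\alpha$.
* For $j\ge1$, the increment is $\mathcal G_{r_j}$-measurable. We may replace $m_u$ by $\mathbb E[m_u\mid\mathcal G_{r_j},x(u)]$. Since $u-r_j\ge h_j/2$, Lemma A.2 gives the bound $Cp\,h\,h_j^{-1/2}\Lambda(\Lambda h_j)^\alpha$.

Together with (2) and (3), this shows that
$$\beta(h)\le C\Lambda h^{3/2}\Big(1+p\Lambda^\alpha\sum_{j=0}^{J-1}h_j^{\alpha-1/2}\Big).$$
If $q>3/2$, fix $p$, depending on $q$, such that $\alpha>1/2$. The sum is then bounded, which proves (i). If $q\le3/2$, then $\alpha<1/2$ and the sum is at most $Jh^{\alpha-1/2}$. Since $1+\alpha=q(1-1/p)$, this proves (ii). ∎

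### A.4. Tail bounds for the score and the sample second moment

With $dw_i=dx_i-A_0x_i\,dt$, define
$$M_h:=\frac1{Nh}\sum_{i=1}^N\int_{1-h}^1dw_i(t)\,x_i(t)^\top,\qquad \hat C_h:=\frac1{Nh}\sum_{i=1}^N\int_{1-h}^1x_i(t)x_i(t)^\top dt .$$
Their expectations are taken under $Q^{\otimes N}$, so $\|\mathbb EM_h\|_2=\beta(h)/\sqrt h$. Let $[\Delta]:=\|\Delta\|_2+\|\Delta\|_1/\sqrt s$.

**Lemma A.3.** *There are $\kappa\in(0,1]$ and $C_1\ge1$, depending only on $K$, such that the following holds for $h\in(0,1]$ and $\varepsilon\le1$. We have $\mathbb E\hat C_h\succeq\kappa I$. Moreover, with probability at least $1-e^{-N\varepsilon^2}$, all $\Delta\in\mathbb R^{d\times d}$ satisfy*
$$|\langle M_h-\mathbb EM_h,\Delta\rangle|\le \frac{C_1\varepsilon}{\sqrt h}[\Delta],\qquad \big|\operatorname{tr}\big(\Delta(\hat C_h-\mathbb E\hat C_h)\Delta^\top\big)\big|\le C_1\varepsilon[\Delta]^2 .$$

*Proof.* The density of $Q$ with respect to the law of $x$ is at most $K$. Let $v$ be a unit vector and $t\ge1/2$. Given $\xi$, the variable $v^\top x(t)$ is Gaussian under $\mathbb P$, with variance at least $e^{-2K}/2$. Hence $Q(|v^\top x(t)|\le y)\le Cy$ for all $y>0$, and so $\mathbb E_Q(v^\top x(t))^2\ge c$. At least half of the window lies in $[1/2,1]$, which proves the first claim.

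Let $\|B\|_2=\|B'\|_2=1$. By Lemma A.1 and the density bound, the variables
$$h^{-1/2}\int_{1-h}^1(Bx)^\top dw\qquad\text{and}\qquad h^{-1}\int_{1-h}^1(Bx)^\top B'x\,dt$$
have $L^p(Q)$-norms at most $Cp$. Apply Bernstein's inequality for subexponential variables (Vershynin, 2018, Theorem 2.8.1). The average of $N$ copies of either variable is within $C\varepsilon$ of its mean, except with probability $2e^{-11N\varepsilon^2}$.

For each support of size $s$, take a $1/4$-net of the corresponding unit sphere. There are at most $9^s(ed^2/s)^s\le e^{4N\varepsilon^2}$ points in total. A union bound over points and pairs of points has failure probability at most $4e^{-3N\varepsilon^2}\le e^{-N\varepsilon^2}$. Passing from the nets to the spheres costs a factor $2$. So, for all $s$-sparse $B,B'$ of unit norm,
$$|\langle M_h-\mathbb EM_h,B\rangle|\le C_1\varepsilon/\sqrt h,\qquad \big|\operatorname{tr}\big(B(\hat C_h-\mathbb E\hat C_h)B'^\top\big)\big|\le C_1\varepsilon .$$

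Finally, sort the entries of $\Delta$ by absolute value and split them into consecutive blocks $\Delta_1,\Delta_2,\dots$ of size $s$, as in Candès et al. (2006). Then $\|\Delta_{k+1}\|_2\le\|\Delta_k\|_1/\sqrt s$, so $\sum_k\|\Delta_k\|_2\le[\Delta]$. Linearity and bilinearity finish the proof. ∎

## Appendix B. Proofs of main results

### B.1. Proofs of the upper bounds

*Proof of Proposition 3.1.* Put $\rho=\varepsilon/\sqrt h$ and $c_{\rm L}=2C_1$, so that $\lambda_h=2C_1\rho/\sqrt s$. Work on the event of Lemma A.3. We have
$$\mathcal L_h(A_0+\Delta)-\mathcal L_h(A_0)=\tfrac12\operatorname{tr}(\Delta\hat C_h\Delta^\top)-\langle M_h,\Delta\rangle .$$
The condition $\beta(h)\le\varepsilon$ gives $\langle M_h,\Delta\rangle\le\rho\|\Delta\|_2+C_1\rho[\Delta]$. Sparsity gives $\|A_0\|_1-\|\hat A_h\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1$. By the optimality of $\hat A_h$,
$$\frac12\operatorname{tr}(\Delta\hat C_h\Delta^\top)+\frac{C_1\rho}{\sqrt s}\|\Delta\|_1\le6C_1\rho\|\Delta\|_2. \tag{5}$$
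Hence $\|\Delta\|_1\le6\sqrt s\|\Delta\|_2$ and $[\Delta]\le7\|\Delta\|_2$. For $\varepsilon\le\kappa/(98C_1)$, Lemma A.3 now gives $\operatorname{tr}(\Delta\hat C_h\Delta^\top)\ge\kappa\|\Delta\|_2^2/2$. Inserting this into (5) proves all three bounds with $C_{\rm L}=24C_1/\kappa$. ∎

*Proof of Theorem 3.3.* Let $\ell=\log(1/\varepsilon)\ge2$. Under Assumption 3, set $q=1$. For a small constant $a\le1/2$, define
$$\bar h:=\begin{cases}a\min\{1,(\varepsilon/\Lambda)^{2/3}\},&q>3/2,\\ a\min\{1,(\varepsilon/\Lambda)^{2/3},\varepsilon^{1/q}/(\Lambda\ell^2)\},&q\le3/2.\end{cases}$$
We claim that $\beta(h)\le\varepsilon$ for all $h\in\mathcal H$ with $h\le\bar h$.

First, $\Lambda h^{3/2}\le a^{3/2}\varepsilon$. For $q>3/2$, the claim follows from Proposition 3.2(i).

For $1<q\le3/2$, use part (ii) with $p=\ell+q/(q-1)$. For $q=1$, use part (iii) with $p=\ell$. Since $h\ge\varepsilon^2\ge1/N$, we have $J\le3\ell$, and so $pJ\le C\ell^2$. Moreover,
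$$(\Lambda h)^{q(1-1/p)}\le(a\varepsilon/\ell^2)^{1-1/p}\le e^2\sqrt a\,\varepsilon/\ell^2 .$$
Thus $\beta(h)\le C\sqrt a\,\varepsilon$, and the claim holds for small $a$.

For $\varepsilon\le c$ we have $\bar h\ge2\varepsilon^2$. The largest $h_*\in\mathcal H$ with $h_*\le\bar h$ therefore exists and exceeds $\bar h/2$. Since $\varepsilon/\sqrt{h_*}\le C\bar\psi$, Proposition 3.1 proves (i).

For (ii), apply Proposition 3.1 to all $h\in\mathcal H$ with $h\le h_*$. There are at most $\log_2N$ such windows. On the resulting event, $h_*$ satisfies the condition in the definition of $\hat h$. Hence $\hat h\ge h_*$, and
$$\|\hat A_{\hat h}-A_0\|_2\le\|\hat A_{\hat h}-\hat A_{h_*}\|_2+\|\hat A_{h_*}-A_0\|_2\le3C_{\rm L}\varepsilon/\sqrt{h_*}.\qquad∎$$

*Proof of Corollary 3.4.* Let $t<t'$. If $t'<\tau\le t'+h$, then the path shifted by $t'-t$ first hits the set during $(t,t+h]$. By stationarity, $\mathbb P(t<\tau\le t+h)$ is therefore nonincreasing in $t$. Comparing $(1-h,1]$ with $\lfloor1/h\rfloor$ disjoint intervals of length $h$ gives
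$$\mathbb P(1-h<\tau\le1)\le1/\lfloor1/h\rfloor\le2h .$$
So Assumption 3 holds with $\Lambda=2$. ∎

### B.2. Proofs of the lower bounds

For each drift in a large family, we construct a mechanism whose survivors are close in law to Brownian motion.

**The family of drifts.** Let $n=\lfloor d/3\rfloor$. The drifts act on the first $n$ coordinates only. Two further blocks of $n$ coordinates are used in Theorem 3.6. Put $n_0=n(n-1)/2$ and $k=\min\{\lfloor s/2\rfloor,\lfloor n_0/4\rfloor\}\ge1$.

Since $k\le n_0/4$, Lemma 4.10 of Massart (2007) gives a set of vectors in $\{0,1\}^{n_0}$ with $k$ ones each, pairwise Hamming distances above $k/2$, and log-cardinality at least $0.233\,k\log(n_0/k)$. Place these vectors above the diagonal, symmetrize and rescale. For any $\delta>0$, we obtain a family $\mathcal S$ of $s$-sparse symmetric matrices with zero diagonal such that
$$\|S\|_2=\delta,\qquad\|S-S'\|_2\ge\delta/\sqrt2\quad(S\ne S'),\qquad \log|\mathcal S|\ge\max\{\log2,\ cN\varepsilon^2\}.$$

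**Survivors close to Brownian motion.** Let $P_S$ be the law of $x$ for $A_0=S$ and $\xi=0$. Unless stated otherwise, moments are now taken under the Wiener measure $P_0$. Put $F(x)=x^\top Sx/2$ and $F_t=F(x(t))$. Since $\operatorname{tr}S=0$, Itô's and Girsanov's formulas give
$$F_t=\int_0^t(Sx)^\top dx,\qquad L_S:=\frac{dP_S}{dP_0}=\exp\Big(F_1-\frac12\int_0^1\|Sx(t)\|_2^2\,dt\Big).$$
By Lemma A.1 and Doob's inequality, for each fixed $p\ge2$ and all $v\in(0,1]$,
$$\Big\|\sup_{1-v\le t\le1}|F_t-F_1|\Big\|_{L^p}\le C_p\delta\sqrt v,\qquad\Big\|\sup_{t\le1}|F_t|\Big\|_{L^p}\le C_p\delta. \tag{6}$$

Given a mechanism, let $W_S=\mathbb P(\tau>1\mid x)$, and let $Q_S$ be the law of the survivors. Then $dQ_S/dP_0$ is proportional to $L_SW_S$. The mechanism should therefore cancel the factor $e^{F_1}$.

**Lemma B.1.** *There is a universal constant $c_*>0$ with the following property. Let $\varepsilon\le1$. Suppose that for every $S\in\mathcal S$ there are a mechanism and a constant $\zeta\in[1/2,1]$ such that*
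$$\delta^2+\|W_S-\zeta(1-F_1)\|_{L^4}\le c_*\varepsilon. \tag{7}$$
*Then every estimator has error at least $\delta/3$, with probability at least $1/2$, under one of these models or under the model with $A_0=0$ and no killing.*

*Proof.* For small $c_*$ we have $\delta\le1/16$. The centred Gaussian quadratic form $F_1$ then satisfies $\mathbb Ee^{8|F_1|}\le C$. In particular, $\|L_S\|_{L^4}\le C$. Also,
$$|L_S(1-F_1)-1|\le F_1^2e^{|F_1|}+\int_0^1\|Sx(t)\|_2^2\,dt,$$
and the right side has $L^2$-norm at most $C\delta^2$. Thus $\|L_SW_S-\zeta\|_{L^2}\le Cc_*\varepsilon$, with a universal $C$. Bounding the divergence by the $\chi^2$-divergence gives, for small $c_*$,
$$\mathrm{KL}(Q_S^{\otimes N}\,\|\,P_0^{\otimes N})\le N\frac{\operatorname{Var}(L_SW_S)}{(\mathbb E[L_SW_S])^2}\le Cc_*^2N\varepsilon^2\le\frac{\log|\mathcal S|}{200}.$$

We now use Theorem 2.5 of Tsybakov (2009). It concerns $M+1\ge3$ hypotheses which are $2r$-separated, and whose average divergence to the first is at most $\nu\log M$ with $\nu<1/8$. Under one of them, the error is at least $r$ with probability at least
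$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\nu-\sqrt{2\nu/\log M}\Big).$$
For $M=|\mathcal S|$, $r=\delta/3$ and $\nu=1/200$, this exceeds $1/2$. ∎

*Proof of Theorem 3.5.* We verify (7) for each of the three terms of $\psi_q$. The constant $a>0$ is chosen small, depending only on $K$.

**(Step i) The term $\varepsilon$.** Take $\delta=a\varepsilon$ and no killing. Then $W_S=1$, and (7) holds with $\zeta=1$ by (6).

**(Step ii) The term $(\Lambda\varepsilon^2)^{1/3}$.** By Step i, we may assume $\Lambda\ge\varepsilon$. Put
$$h=(\varepsilon/\Lambda)^{2/3}\le1,\qquad b=a\Lambda,\qquad\delta=bh=a(\Lambda\varepsilon^2)^{1/3}.$$
Then $\delta\sqrt h=a\varepsilon$ and $\delta^2\le a^2K\varepsilon$. For $v,y\in\mathbb R$, define
$$\sigma(y)=\sqrt{h^2+y^2/b^2},\qquad g(v,y)=\frac2\pi\,\frac{y\,\sigma(y)}{\sigma(y)^2+v^2},$$
and take the hazard
$$\mu(t,x)=b+g(1-t,F(x)).$$
Since $|y|\le b\sigma(y)$, we have $0\le\mu\le2b\le\Lambda$. So Assumption 2 holds for every $q$, and the survival probability is at least $1/2$.

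Direct computation, using $|y\sigma'(y)|\le\sigma(y)$, gives
$$\Big|\int_0^1g(v,y)\,dv-y\Big|\le|y|\sigma(y),\qquad|\partial_yg|\le\frac{2\sigma(y)}{h^2+v^2},\qquad|\partial_vg|\le\frac{b\,\sigma(y)}{h^2+v^2}. \tag{8}$$
Let $\sigma_*=\sigma(\sup_t|F_t|)$. By (6), $\|\sigma_*\|_{L^p}\le C_ph$. Put $Y=\int_0^1g(v,F_{1-v})\,dv$. By (6), (8) and Hölder's inequality,
$$\|Y-F_1\|_{L^8}\le C\delta h+C\int_0^1\frac{h\,\delta\sqrt v}{h^2+v^2}\,dv\le C\delta\sqrt h. \tag{9}$$
In particular, $\|Y\|_{L^8}\le C\delta$. Now $W_S=e^{-b}e^{-Y}$ with $|Y|\le b\le1$, so that $|e^{-Y}-1+Y|\le Y^2$. With $\zeta=e^{-b}$, the left side of (7) is at most $C(\delta\sqrt h+\delta^2)\le Ca\varepsilon$.

**(Step iii) The term $\Lambda^{1/2}\varepsilon^{1-1/(2q)}$.** By Steps i and ii, we may assume $q<3/2$ and $\varepsilon^{1/q}\le\Lambda/2$. Choose $h=2^{-J}$, with $J\ge1$, such that $\varepsilon^{1/q}\le\Lambda h<2\varepsilon^{1/q}$. For $0\le j<J$, put
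$$h_j=2^jh,\qquad I_j=(1-2h_j,\,1-h_j],\qquad \pi_j=\Big(\frac{\Lambda h_j}{4K}\Big)^q,\qquad\bar F_j=\frac1{h_j}\int_{I_j}F_t\,dt .$$
Note that $\sum_j\pi_j\le1/4$.

The frailty consists of a type and an independent uniform phase $\varphi\in[0,2\pi)$. The type is $j$ with probability $\pi_j$. With the remaining probability, the individual is never killed. For frequencies $\omega_j$ chosen below, type $j\le J-2$ has the hazard
$$\frac{1+\cos(\varphi+\omega_jF(x))}{h_j}\,\mathbf 1_{I_j}(t)+\frac{1+\sin(\varphi+\omega_jF(x))}{h_{j+1}}\,\mathbf 1_{I_{j+1}}(t).$$
Type $J-1$ has the hazard $h_{J-1}^{-1}\{1+\sin(\omega_{J-1}F(x))\}\mathbf 1_{I_{J-1}}(t)$.

On $I_j$, only types $j$ and $j-1$ are at risk. The $q$-th moment of the hazard is therefore at most $2\pi_j(2/h_j)^q\le\Lambda^q$, whatever the drift. So Assumption 2 holds, and the survival probability is at least $3/4$.

Let $W^{(j)}$ be the survival probability of type $j$ given the path. For $j\le J-2$, replace $\varphi$ by $\varphi-\omega_jF_1$, which is again uniform. With $D_t=F_t-F_1$, we get
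$$W^{(j)}=\mathbb E_\varphi\exp\Big(-2-\frac1{h_j}\int_{I_j}\cos(\varphi+\omega_jD_t)\,dt-\frac1{h_{j+1}}\int_{I_{j+1}}\sin(\varphi+\omega_jD_t)\,dt\Big).$$
Define
$$k_0=\mathbb E\,e^{-2-\cos\varphi-\sin\varphi},\qquad k_1=-\mathbb E\big[\sin\varphi\;e^{-2-\cos\varphi-\sin\varphi}\big]=-\mathbb E\big[\cos\varphi\;e^{-2-\cos\varphi-\sin\varphi}\big].$$
We have $k_1>0$, because $\cos\varphi+\sin\varphi$ is symmetric and nondegenerate. Taylor's formula in $\omega_j$ gives
$$W^{(j)}=k_0-k_1\omega_j(\bar F_j-\bar F_{j+1})+O\Big(\omega_j^2\sup_{t\ge1-4h_j}D_t^2\Big),\qquad j\le J-2, \tag{10}$$
$$W^{(J-1)}=e^{-1}-e^{-1}\omega_{J-1}\bar F_{J-1}+O\Big(\omega_{J-1}^2\sup_{t\le1}F_t^2\Big). \tag{11}$$
The constants in the remainders are universal, for all values of the frequencies.

Now set
$$\zeta=1-(1-k_0)\sum_{j\le J-2}\pi_j-(1-e^{-1})\pi_{J-1}\in[3/4,1],$$
$$\omega_j=\frac{\zeta}{k_1\pi_j}\quad(j\le J-2),\qquad\omega_{J-1}=\frac{e\zeta}{\pi_{J-1}}.$$
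In $W_S=1-\sum_j\pi_j+\sum_j\pi_jW^{(j)}$, the constant terms sum to $\zeta$ and the linear terms telescope to $-\zeta\bar F_0$. By (6) and $(\Lambda h)^q\ge\varepsilon$,
$$\|W_S-\zeta(1-F_1)\|_{L^4}\le C\delta\sqrt h+C\delta^2\sum_{j<J}\frac{h_j}{\pi_j}\le C\delta\sqrt h+\frac{C\delta^2h\,\Sigma}{\varepsilon},\qquad\Sigma:=\sum_{j<J}2^{-j(q-1)}.$$
Take $\delta=a\varepsilon/\sqrt{h\Sigma}$. Then the right side is at most $Ca\varepsilon$, and $\delta^2\le a^2\Lambda\varepsilon^{2-1/q}\le a^2K\varepsilon$. So (7) holds. Moreover,
$$\delta\ge c\,\Lambda^{1/2}\varepsilon^{1-1/(2q)}/\sqrt\Sigma .$$
If $q>1$, then $\Sigma\le C$. If $q=1$, then $\Sigma=J\le C\log(1/\varepsilon)$. This completes the proof. ∎

*Proof of Theorem 3.6.* The second block of coordinates is a Brownian motion under every $P_S$. It provides the clock
$$\theta(x):=\frac1n\sum_{j=n+1}^{2n}(x^{(j)})^2 .$$
The error $\chi_t=\theta(x(t))-t$ is a martingale, with $\mathbb E\chi_1^2=2/n$ and $\|\chi_t\|_{L^p}\le C_p/\sqrt d$.

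**Part (i).** Step i needs no change. In Step ii, use instead the hazard
$$\mu(x)=b+g(1-\theta(x),F(x))\in[0,\Lambda].$$
The condition $d\varepsilon^2\ge\Lambda^2$ gives $\|\chi_t\|_{L^p}\le C_ph^{3/2}$. For $|v'-v|\le|\chi_t|$, we have $h^2+v^2\le2(h^2+v'^2)(1+\chi_t^2/h^2)$. By the last bound in (8), the variable $Y$ therefore changes by at most
$$\int_0^1\frac{2b\,\sigma_*\,|\chi_t|\,(1+\chi_t^2/h^2)}{h^2+(1-t)^2}\,dt .$$
The $L^8$-norm of this integral is at most $Cbh^{3/2}=C\delta\sqrt h$. So (9) still holds, and the rest of Step ii is unchanged.

**Part (ii).** By Step i, with the empty set, we may assume $\varepsilon\le\Lambda/2$. We modify Step iii with $q=1$. Since $\varepsilon\ge N^{-1/2}$, we have
$$\Lambda\ge N^{-1/2},\qquad h\ge \frac{1}{K\sqrt N},\qquad \omega_j\le C\sqrt N .$$
Put $\gamma=n^{-1/4}$. Then $\gamma N^3$ is as small as we wish if the constant in $d\ge CN^{12}$ is large.

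*Inspections.* Each piece of hazard in Step iii has the form $f(x)\mathbf 1_I(t)/|I|$. Replace it by one inspection at a uniform time $t_*\in I$. The inspection kills if $f(x(t_*))\ge E$, where $E$ is a fresh standard exponential variable. This replaces $\exp(-|I|^{-1}\int_If)$ by $|I|^{-1}\int_Ie^{-f}$. The expansions (10) and (11) are unchanged, so (7) still holds. We call the type, the phase, the inspection times and the exponential variables of an individual its *label*.

Start the third block at $R\,e_i$, where $R^2=24\log n$, $e_i$ is the $i$-th unit vector of that block, and the *identity* $i$ is uniform on $\{1,\dots,n\}$. The other coordinates start at zero. For a unit vector $v$, convexity gives
$$\mathbb E\exp\big((v^\top\xi)^2/25\big)\le1+(e^{R^2/25}-1)/n\le2 .$$
So $\xi$ satisfies Assumption 1. The third block is independent of everything else and has the same law under all hypotheses. The conclusion of Lemma B.1 therefore holds for this *ideal experiment*, in which each individual has an independent label.

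*The absorbing set.* Fix $S\in\mathcal S$ and draw one independent label for each identity. Let $G$ be the union, over all $i$ and all inspections $(t_*,f,E)$ in the label of $i$, of the closed sets
$$\{x:\ x^{(2n+i)}\ge R/2,\ \ \theta(x)=t_*,\ \ f(x)\ge E\}.$$
Let $\tau$ be the hitting time of $G$.

Call a path *regular* if $\sup_t|\chi_t|\le\gamma$ and all Wiener coordinates of the third block stay in $(-R/2,R/2)$. By Doob's inequality and the reflection principle, a path is irregular with probability at most $2n^{-1/2}+2ne^{-R^2/8}\le4n^{-1/2}$.

A regular path can meet only the pieces of $G$ which belong to its own identity. It lies on $\{\theta=t_*\}$ only at times within $\gamma$ of $t_*$. It does so at least once, by continuity and because $t_*+\gamma\le1-h+\gamma\le1$.

*Admissibility.* Consider the last inspection time of each label, set to $-1$ if there is none. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of these $n$ times is uniformly within $\gamma$ of its mean, except with probability $2e^{-2\sqrt n}\le0.05$. Call $G$ *good* in that case.

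A label has an inspection with probability at most $1/4$. On $I_j$, the intensity of its inspections is at most $2\pi_j/h_j\le\Lambda/10$. For a good $G$, we therefore have $\mathbb P(\tau>1)\ge1/2$ and, for all $v\in[1/N,1]$,
$$\mathbb P(1-v<\tau\le1)\le\frac{\Lambda(v+\gamma)}{10}+\gamma+4n^{-1/2}\le\Lambda v .$$
The last inequality uses $\Lambda v\ge N^{-3/2}$. So every good $G$ satisfies Assumptions 1 and 3.

*Coupling.* Generate both experiments from one i.i.d. sequence of paths, keeping the first $N$ survivors. In the ideal experiment, give an individual the label of its identity if that identity is new, and a fresh label otherwise. These labels are i.i.d. and independent of the paths, as required.

By Markov's inequality, the first $100N$ individuals contain $N$ ideal survivors with probability at least $0.98$. Their identities are distinct except with probability $CN^2/n$.

Take a regular path with a new identity. Its fates in the two experiments agree unless one of its inspections satisfies
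$$|E-f(x(t_*))|\le\omega_j\sup_{|t-t_*|\le\gamma}|F_t-F_{t_*}| .$$
Under $P_S$, we have $dF_t=(Sx)^\top dw+\|Sx\|_2^2\,dt$. By Lemma A.1, the supremum has mean at most $C\sqrt\gamma$. The variable $E$ is independent and has density at most $1$. The displayed event therefore has probability at most $C\sqrt N\,n^{-1/8}$.

Altogether, the two samples differ with probability at most
$$0.02+CN^2/n+CNn^{-1/2}+CN^{3/2}n^{-1/8}\le0.05 .$$

Now fix an estimator. In the ideal experiment, its error is at least $\delta/3$ with probability at least $1/2$ under some hypothesis. If this is the hypothesis without killing, take $G=\emptyset$. Otherwise, the same error occurs with probability at least $0.45$ on average over $G$. Hence it occurs with probability at least $0.4$ for some good $G$. Since $\delta\ge c\sqrt{\Lambda\varepsilon/\log(1/\varepsilon)}$, the proof is complete. ∎
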